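# When the Design Effect Is Additive: Nonparametric Regression using Endogenously Sampled Survey Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When a survey selects units according to their outcomes, kernel regression is normally weighted by inverse inclusion probabilities. Precision is then set by the least-sampled stratum. For an $s$-smooth function of $q$ regressors the squared error is of order $n_0^{-2s/(2s+q)}$, where $n_0$ is the population size times the smallest inclusion probability. This paper shows when that cost can be avoided without specifying a model.

Suppose that the conditional law of the survey variables lies in an *unknown* $\beta$-smooth finite-dimensional family, with $s\ge1$ and $\beta\ge\max(s,2)$. Suppose also that a better-sampled region, with corresponding size $n_1$, determines the mean within this family. Under moment, smoothness and design conditions, one data-driven estimator has integrated squared error of order

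$$n_1^{-2s/(2s+q)}+n_0^{-2\beta/(2\beta+\rho)},$$

up to logarithms in the second term. Here $\rho\le q$ is the effective dimension of the family. For Poisson sampling from finitely many outcome strata, I prove matching lower bounds near generic parameter values and identify the stratum that sets the rate. If no such family exists, the estimator still matches weighted and unweighted kernel competitors, up to a remainder of order $1/n_0$ times logarithms.

Keywords: Nonparametric regression, complex surveys, endogenous stratification, design effect, minimax rates.

## 1 Introduction

Large surveys seldom sample all parts of a population at the same rate. Wealth surveys oversample the rich, poverty surveys oversample the poor, and health studies oversample the sick. If the variable that drives selection is related to the regression error, the sampling is endogenous and an unweighted regression is generally inconsistent. The usual advice is to weight each record by the inverse of its inclusion probability (Solon, Haider & Wooldridge 2015).

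Weighted kernel estimators are well understood. Breidt and Opsomer (2000) used weighted local polynomials to estimate totals. Harms and Duchesne (2010) obtained the mean squared error of the weighted local linear estimator under combined model and design inference. Sánchez-Borrego et al. (2014) introduced a local constant estimator for mixed data, which Clair (2016) studied under combined inference. Clair asked whether weights improve mean squared error. In his simulations they do under endogenous stratification, although the weighted estimator is less precise there than under simple random sampling (SRS). He advised reporting both the weighted and the unweighted fit.

In this work the design effect *multiplies* the nonparametric variance. Every kernel window needs its own supply of heavily weighted records, however many other records it holds. Modified weights can improve matters (Pfeffermann & Sverchkov 1999, Beaumont 2008, Kim & Skinner 2013). However, they keep the part of the weight that depends on the outcome, since that part removes the bias.

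A correct model offers more. Imbens and Lancaster (1996) gave efficient estimators under endogenous stratification when the conditional density is parametric. Morikawa, Terada and Kim (2022) derived efficiency bounds for finite-dimensional targets under informative sampling. Chambers, Dorfman and Sverchkov (2003) built smoothers from the relation between the sample and population distributions. Lewbel and Linton (2002) showed that, with independent errors, a regression function can be recovered up to location from truncated outcomes. For i.i.d. data, Linton and Xiao (2007) and Young, Shah and Samworth (2026) attained the variance of local likelihood without knowing the error density, which improves a constant. To my knowledge, the minimax rate for a regression curve has not been determined when outcome strata are sampled at very different rates and the population model is unknown.

This paper is guided by one question. Can a survey deliver the precision of a correct model, together with the protection of the weights, when no model is supplied? The answer has three parts.

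1. **The design effect can be made additive** (Theorem 4.1). Suppose that the population follows some smooth finite-dimensional family and that a well-sampled region determines its mean. The poorly sampled records are then needed only to learn one link function, shared across kernel windows. When the family is smoother than the regression function, the leading variance constant is the information bound of the unknown family.
2. **The resulting rate is minimax up to logarithms** (Theorem 6.1). Under Poisson sampling, order the outcome strata from best to worst sampled. Near a generic parameter value, the leading rate is set by the first stratum at which the strata so far determine the mean.
3. **The protection of the weights is retained** (Theorem 5.1). With no such family, the estimator is as good as the best of a list of weighted and unweighted kernel fits, up to a nearly parametric remainder.

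For example, let the errors be Gaussian and independent of two regressors, and let $s=2$. Let one outcome interval receive a fixed share of $n$ records and another receive only $n^{3/4}$. The weighted estimator has squared error of order $n^{-1/2}$. The estimator below attains the SRS rate $n^{-2/3}$ without being told anything about the errors.

Several ingredients are borrowed. Learning features from plentiful data and a simple map from scarce data is a theme of transfer learning, where two-term rates are familiar (Tripuraneni, Jordan & Jin 2020, Cai & Pu 2024). Selection by an inverse probability weighted criterion follows van der Laan and Dudoit (2003). Comparing fixed-size with Poisson sampling goes back to Hájek (1964).

Section two describes the sampling designs and section three recalls two benchmarks. Section four defines the estimator and states its asymptotic properties. Section five gives the selection rule. Section six presents the minimax theorem, and section seven treats additive errors. Section eight concludes. Proofs are in Appendix A.

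## 2 Sampling methods

A population unit carries regressors $x\in\mathbb R^q$ and survey variables $v\in\mathbb R^d$. The first coordinate of $v$ is the outcome $y$, and the others may include design variables. The model is

$$y=g(x)+u,\qquad E(u\mid x)=0.$$

The density of $x$ is $f$. I estimate $g$ on $\mathcal X=[0,1]^q$, inside the larger region $\mathcal X^+=[-1,2]^q$. The loss is

$$\|\hat g-g\|^2=\int_{\mathcal X}(\hat g-g)^2f\,dx.$$

Discrete regressors with finitely many values are handled by running the procedure in each cell, so they are omitted from the notation.

The population has size $N$, and the sample $S$ consists of records $(x_i,v_i,w_i)$. The planned sample size $n$ tends to infinity. Probabilities refer jointly to the population and the design. The letters $c,C$ denote positive constants and $\Lambda_n$ denotes a fixed power of $\log n$. All three may change from line to line.

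### 2.1 Independent selection of clusters

**Assumption 2.1 (Sample design).** *The population is divided into primary sampling units (PSUs). The sets of records that they supply, which may be empty, are i.i.d. Moreover:*

*(i) For every measurable $\varphi\ge0$,*

$$E\sum_{i\in S}w_i\varphi(x_i,v_i)=N\,E\varphi(x,v).\tag{2.1}$$

*(ii) $0<w_i\le N/n_0$, where $n^c\le n_0\le Cn$.*

*(iii) Each PSU supplies at most $\Lambda_n$ records, and for all $h>0$,*

$$E\sum_{i\in S}w_i\,\#\{j\in S\setminus\{i\}\text{ in the PSU of }i:\ |x_j-x_i|_\infty\le h\}\le N\Lambda_nh^c.$$

Part (i) is the Horvitz–Thompson identity for $w_i=1/\pi_i$. Selection may depend on regressors, outcomes and unrecorded variables, and need not be smooth in any of them. Part (iii) requires some variation of the regressors within clusters, but leaves the dependence among outcomes unrestricted. It holds automatically when individual units are sampled independently, which is Poisson sampling.

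### 2.2 Stratification with fixed sample sizes

The upper bounds also hold under the following alternative to Assumption 2.1. Conditions on the weights then refer to the reference design.

**Assumption 2.2.** *There are a reference design satisfying Assumption 2.1 and a number $b\ge0$ with the following property. Events of reference probability at most $\exp\{-(\log n)^b\}$ have actual probability tending to zero. The events may involve the sample and independent random labels attached to its PSUs.*

**Example 2.1.** Let an i.i.d. population have $H$ fixed strata with known shares $p_k>0$. Draw $a_k$ units from stratum $k$ without replacement, where $n^c\le a_k\le\min(n,Np_k/2)$, and use weights $Np_k/a_k$. Take Poisson sampling with these weights as the reference.

The reference counts are multinomial. By Stirling's formula they equal $(a_1,\dots,a_H)$ with probability at least $cn^{-H/2}$. Given that event, the reference sample has the law of the fixed-size sample, which exists with probability tending to one. Hence Assumption 2.2 holds with $b=2$.

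## 3 Parametric methods

Two standard variance formulas serve as benchmarks. They are not used in the proofs. Consider Poisson sampling with $\pi=n_1/\{N\bar w(x,v)\}$. Write $K_h(t)=h^{-q}K(t/h)$ and $\kappa=\int K^2$.

The weighted local constant estimator is

$$\frac{\sum_iw_iy_iK_h(x-x_i)}{\sum_iw_iK_h(x-x_i)}.\tag{3.1}$$

Its linearized variance is $\kappa V_W(x)/\{f(x)n_1h^q\}$, where $V_W(x)=E(\bar wu^2\mid x)$. If a fixed nondegenerate stratum is sampled at rate $n_0/N$, this is of order $1/(n_0h^q)$. Balancing it against a squared bias $h^{2s}$ gives the rate $n_0^{-2s/(2s+q)}$.

Now suppose that $v$ given $x$ has law $F_{\theta(x)}$ in a *known* family with score $\dot\ell$ and mean $\gamma(\theta)=\int y\,dF_\theta$. Local maximization of the sample likelihood replaces $V_W$ by

$$V_I=\partial_\theta\gamma^{\top}I^{-1}\partial_\theta\gamma,\qquad I=\int\frac{(\dot\ell-a)(\dot\ell-a)^\top}{\bar w}\,dF_\theta,\qquad a=\frac{\int\dot\ell\,\bar w^{-1}dF_\theta}{\int\bar w^{-1}dF_\theta}.\tag{3.2}$$

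The largest weights dominate $V_W$, whereas the smallest dominate $I$. The ratio $V_W/V_I$ can therefore be arbitrarily large. The next section closes this gap without knowledge of the family.

## 4 Linked Nonparametric Regression Estimator

Estimator (3.1) takes the local totals of $1$ and $y$ and forms their ratio. I replace these two functions by functions that vanish where the weights are large. I then learn the map from the resulting ratios to $g$.

Put $\eta=1/\log n$. Assign whole PSUs independently to subsamples $S_1,S_2,S_3$ with probabilities $1-2\eta,\eta,\eta$.

### 4.1 Local Moments

For each open cube $Q\subset\mathbb R^d$ with rational vertices, fix a $C^\infty$ function $\omega_Q$ that is positive on $Q$ and zero elsewhere. The *dictionary* $\Phi$ consists of the products of these functions with monomials in $v$. For open $U$, let $\mathcal T(U)$ be the span of the members of $\Phi$ with $\bar Q\subset U$.

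Every function in $C_c^\infty(U)$ is a $C^1$ limit of members of $\mathcal T(U)$ supported in one compact subset of $U$. To see this, use a partition of unity, divide each piece by its $\omega_Q$, and approximate by polynomials.

Fix also a countable set $\mathcal K$ of Lipschitz kernels supported in $[-1,1]^q$ that includes kernels of arbitrarily high order. A *specification* consists of:

- a kernel in $\mathcal K$, a polynomial degree, and a set $A\subset\{1,\dots,q\}$;
- a partition of $\mathcal X$ into finitely many congruent cubes;
- for each cube, a finite list $\varphi_0,\dots,\varphi_J\in\Phi$.

There are countably many specifications, and I fix an enumeration of them. Given a specification and a bandwidth $h$, define on each cube

$$\hat R_j(x)=\frac{\sum_{i\in S_1}w_i\varphi_j(v_i)K_h(x-x_i)}{\sum_{i\in S_1}w_i\varphi_0(v_i)K_h(x-x_i)},\qquad \hat Z(x)=\big(x_A,\hat R_1(x),\dots,\hat R_J(x)\big).\tag{4.1}$$

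Set $\hat Z(x)=0$ if it is undefined or its norm exceeds $\log n$.

### 4.2 Estimated Link

Divide the space in which $\hat Z$ takes values into cells of side $\delta$. Consider the functions $G(x)=P(\hat Z(x))$, where $P$ is a separate polynomial of the specified degree for each cube and cell. They form a finite-dimensional linear space. Within it, minimize

$$\sum_{i\in S_2:\,x_i\in\mathcal X}w_i\{y_i-G(x_i)\}^2\quad\text{subject to }\sup_{\mathcal X}|G|\le\log n.\tag{4.2}$$

The estimator $\hat g$ is chosen from these fits by the rule in Section 5. It uses only the records, their PSU identifiers and $n$.

### 4.3 Asymptotic Properties

Write $C^s$ for the Hölder class whose derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$.

**Assumption 4.1.** *For a constant $L$, $f\le L$ and $E(e^{|y|/L}\mid x)\le L$ on $\mathcal X^+$.*

**Assumption 4.2 (Unknown family).** *Let $s\ge1$ and $\beta\ge\max(s,2)$. There are an open set $\Theta\subset\mathbb R^r$, a set $A\subset\{1,\dots,q\}$ and laws $F_{\theta,\xi}$ such that $v$ given $x$ has law $F_{\theta(x),x_A}$ on $\mathcal X^+$. The functions $f$ and $\theta(\cdot)$ are in $C^s(\mathcal X^+)$, and $f\ge1/L$ there. The functions*

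$$\gamma(\theta,\xi)=\int y\,dF_{\theta,\xi},\qquad\mu_\varphi(\theta,\xi)=\int\varphi\,dF_{\theta,\xi}\quad(\varphi\in\Phi)$$

*are locally $C^\beta$.*

The set $A$ may be empty. Otherwise the family itself can change smoothly with those regressors. For open $U\subset\mathbb R^d$, put

$$\mathcal S_U(\theta,\xi)=\{\partial_\theta\mu_\varphi(\theta,\xi):\ \varphi\in\mathcal T(U),\ \mu_\varphi(\theta,\xi)=0\}\subset\mathbb R^r.$$

This space describes the changes in $\theta$ that are visible in the law of $v$ given $v\in U$.

**Definition 4.1.** *The set $U$ determines the mean at $(\theta_0,\xi_0)$ if $F_{\theta_0,\xi_0}(U)>0$ and, near that point, $\mathcal S_U$ has constant dimension and contains $\partial_\theta\gamma$. That dimension is the rank of $U$.*

**Assumption 4.3 (Well-sampled region).** *For some $n_1\in[n_0,Cn]$ and a fixed upper semicontinuous $\bar w:\mathcal X^+\times\mathbb R^d\to(0,\infty]$,*

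$$w_i\le(N/n_1)\,\bar w(x_i,v_i)\quad\text{whenever }x_i\in\mathcal X^+.$$

*For each $x\in\mathcal X$, the open set $U(x)=\{v:\bar w(x,v)<\infty\}$ determines the mean at $(\theta(x),x_A)$.*

Outside $U(x)$ the weights are restricted only by Assumption 2.1. Define

$$\rho=\min\Big\{q,\ |A|+\max_{x\in\mathcal X}\operatorname{rank}U(x)\Big\},$$

$$V(x)=\inf\Big\{\int\bar w(x,v)\varphi(v)^2dF:\ \varphi\in\mathcal T(U(x)),\ \mu_\varphi=0,\ \partial_\theta\mu_\varphi=\partial_\theta\gamma\Big\}.\tag{4.3}$$

In (4.3) everything is evaluated at $(\theta(x),x_A)$, and $\infty\cdot0=0$.

**Theorem 4.1.** *Let Assumption 2.1 or 2.2 hold, together with Assumptions 4.1–4.3.*

*(a) With probability tending to one,*

$$\|\hat g-g\|^2\le Cn_1^{-2s/(2s+q)}+\Lambda_nn_0^{-2\beta/(2\beta+\rho)}.$$

*(b) Suppose $\beta>s$. Let $K\in\mathcal K$ have vanishing moments of orders $1,\dots,\lceil s\rceil$, and let $h\asymp n_1^{-1/(2s+q)}$ be a multiple of $1/n$. For every $\varepsilon>0$, with probability tending to one,*

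$$\|\hat g-g\|^2\le\|K_h*g-g\|^2+\frac{\kappa\int_{\mathcal X}V\,dx+\varepsilon}{n_1h^q}+\Lambda_nn_0^{-2\beta/(2\beta+\rho)}.$$

The first term in (b) is the ordinary smoothing bias. The next result identifies the second.

**Proposition 4.1.** *In the setting of Theorem 4.1, fix $x\in\mathcal X$. Suppose that $\bar w(x,\cdot)$ is bounded away from zero, that $\partial_\theta\mu_\varphi=\int\varphi\dot\ell\,dF$ for all $\varphi\in\Phi$ with $\dot\ell\in L^2(F)$, and that $I$ in (3.2) is nonsingular. Then $V(x)=V_I(x)$.*

Thus, when the link term is negligible, $\hat g$ does as well as a kernel estimator with the known-family information bound as its variance constant. The estimator is given none of $F$, $r$, $A$, $s$, $\beta$, $\bar w$ or $n_1$. The theorem therefore applies to every valid choice of them.

## 5 Bandwidth Selection

Compute (4.2) for the first $n$ specifications and all $h,\delta\in\{1/n,2/n,\dots,1\}$. Add any list of at most $n^C$ competitors computed from $S_1\cup S_2$, truncated at $\pm\log n$. A natural list consists of the weighted and unweighted local constant estimators on a fine grid of continuous and discrete bandwidths. Call the whole collection $\mathcal C$. The estimator $\hat g$ minimizes

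$$CV(G)=\sum_{i\in S_3:\,x_i\in\mathcal X}w_i\{y_i-G(x_i)\}^2,\qquad G\in\mathcal C.\tag{5.1}$$

In contrast to the criterion of Clair (2016), the outer sum is weighted. Without these weights it would measure distance from the sample regression function, which differs from $g$ under endogenous sampling.

**Theorem 5.1.** *Under Assumption 2.1 or 2.2 and Assumption 4.1, with probability tending to one,*

$$\|\hat g-g\|^2\le\Big(1+\frac1{\log n}\Big)\min_{G\in\mathcal C}\|G-g\|^2+\frac{\Lambda_n}{n_0}.$$

No family is assumed here. The competitors use a fraction of the sample that tends to one.

## 6 Minimax Rates under Endogenous Stratification

Partition $\mathbb R^d$ into fixed strata $B_1,\dots,B_H$. Sample the units of an i.i.d. population independently, with probability $\pi_k$ when $v\in B_k$. Put $\nu_k=N\pi_k$ and order the strata so that

$$Cn\ge\nu_1\ge\dots\ge\nu_H\ge n^c.$$

The allocation is otherwise arbitrary. Let $U_k$ be the interior of $B_1\cup\dots\cup B_k$.

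**Assumption 6.1.** *Let $s\ge1$ and $\beta\ge\max(s,2)$. The family $\{F_\theta:\theta\in\Theta\}$ has locally $C^\beta$ functions $\gamma$ and $\mu_\varphi$, with $\partial_\theta\gamma\ne0$. It is Lipschitz in Hellinger distance, and $y$ has a uniformly bounded exponential moment. Under each $F_\theta$, every stratum has positive probability and a null boundary, and $y$ is nondegenerate within it.*

Call $\theta_0$ *regular* if, for every $k$, the dimensions of $\mathcal S_{U_k}$ and of $\mathcal S_{U_k}+\mathbb R\,\partial_\theta\gamma$ are constant near $\theta_0$. Appendix A.4 shows that regular points form a dense open set, and that $U_H$ determines the mean at each of them. At a regular point define

$$k^*=\min\{k:\ U_k\text{ determines the mean at }\theta_0\}.$$

Let $j$ be the rank of $U_{k^*}$ and put $\rho=\min(q,j)$. Lemma A.2 supplies $j$ ratios $R(\theta)$ of moments supported in $U_{k^*}$ that locally parametrize the law of $v$ given $v\in U_{k^*}$.

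Fix a sufficiently small closed ball $\Theta_0$ centred at $\theta_0$ and a sufficiently large $L$. Let $\mathcal P$ consist of the populations satisfying Assumption 4.1 such that:

- $x$ is supported on $\mathcal X^+$, with $f\ge1/L$ and $\|f\|_{C^s}\le L$;
- $v$ given $x$ has law $\tilde F_{\theta(x)}$, where $\theta(x)\in\Theta_0$ and $\|\theta(\cdot)\|_{C^s}\le L$;
- $\tilde F_\theta$ agrees with $F_\theta$ on the first $k^*$ strata, and its mean is $\tilde\Gamma(R(\theta))$ for some $\|\tilde\Gamma\|_{C^\beta(\mathbb R^j)}\le L$.

The family $\tilde F$ is otherwise unknown. Let $\mathcal P_0$ be the subclass in which it is known, that is, $\tilde F=F$.

**Theorem 6.1.** *Let Assumption 6.1 hold and let $\theta_0$ be regular. Put*

$$r_n=\nu_{k^*}^{-2s/(2s+q)},\qquad r_n'=\nu_H^{-2\beta/(2\beta+\rho)}.$$

*(a) The estimator of Sections 4 and 5 satisfies*

$$\sup_{\mathcal P}\Pr\{\|\hat g-g\|^2>Cr_n+\Lambda_nr_n'\}\to0.$$

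*(b) For all large $n$, every estimator $\tilde g$ based on the sample satisfies*

$$\sup_{\mathcal P_0}\Pr\{\|\tilde g-g\|^2\ge cr_n\}\ge c,\qquad\sup_{\mathcal P}\Pr\{\|\tilde g-g\|^2\ge c(r_n+r_n')\}\ge c.$$

The effective sample size for the curve is therefore $\nu_{k^*}$, whereas the weighted estimator operates at $\nu_H$. When $\Lambda_nr_n'=O(r_n)$, knowing the family cannot improve the rate. At the other extreme, if $\beta=s$ and $\rho=q$, then $r_n'$ is the weighted rate and no estimator improves on it. A gain requires the link to be smoother than the curve or to have fewer arguments.

## 7 Application

Take $v=y$ and $\theta(x)=g(x)$. The hypotheses then reduce to a single condition on the shape of the error distribution.

**Corollary 7.1.** *Let Assumption 2.1 or 2.2 and Assumption 4.1 hold. Let $f,g\in C^s(\mathcal X^+)$ with $s\ge1$ and $f\ge1/L$. Suppose that $w_i\le N/n_1$ whenever $y_i$ lies in a fixed open interval $U$, where $n_0\le n_1\le Cn$. Suppose that there is no $x\in\mathcal X$ at which the conditional law of $y$, restricted to $U$, has the form $a_0e^{a_1y}dy$ with $a_0\ge0$.*

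*(a) If $u$ is independent of $x$, then for every $\varepsilon>0$, with probability tending to one,*

$$\|\hat g-g\|^2\le Cn_1^{-2s/(2s+q)}+n_0^{-1+\varepsilon}.$$

*(b) Suppose instead that the law of $u$ depends on $x$ only through $x_A$. If $E\{\varphi(\theta+u)\mid x_A=\xi\}$ is locally $C^\beta$ for every $\varphi\in\Phi$, with $\beta\ge\max(s,2)$, then Theorem 4.1 holds with $\rho=\min(q,|A|+1)$.*

Part (a) needs no error density. If $n_1\asymp n$, it gives the SRS rate for every weight ratio

$$n/n_0\le n^{q/(2s+q)-\varepsilon}.$$

Part (b) allows the error distribution to depend on every regressor, so it covers smooth heteroskedasticity.

The exponential exception cannot be removed. Take Laplace errors and two strata, with the better-sampled stratum $\{y>y_0\}$ and $y_0>\theta_0$. The law of $y$ within that stratum does not depend on $\theta$ near $\theta_0$. Hence $k^*=2$, and Theorem 6.1 shows that the weighted rate is unbeatable even when the error law is known. With Gaussian errors, by contrast, $k^*=1$.

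There is also a gain when the sampling rates have fixed ratios. For $N(0,\sigma^2)$ errors and stratification on $y$, formula (3.2) becomes

$$V_I(x)=\frac{\sigma^4}{E(\bar w^{-1}\mid x)\operatorname{Var}(y\mid x,\text{sampled})}.$$

The endogenous design in Clair (2016) has strata with shares $0.15,0.70,0.15$ and relative weights $0.3,3.5,0.5$. At an $x$ where the conditional shares equal these shares, direct evaluation gives:

| Design and estimator | Variance constant |
|---|---|
| Endogenous design, weighted estimator | $1.07\,\sigma^2$ |
| SRS, unweighted estimator | $\sigma^2$ |
| Endogenous design, $V(x)$ in Theorem 4.1(b) | $0.49\,\sigma^2$ |

At such a point the endogenous design is about twice as informative as SRS, although weighting makes it appear worse.

## 8 Conclusion

This paper asked when endogenous sampling must slow nonparametric regression. For populations governed by an unknown smooth family, the best-sampled strata that determine the mean set the leading rate. The remaining design effect enters through a separate term for learning a link. Both terms are necessary in the setting of Theorem 6.1, and one estimator attains them while keeping the protection of the weights.

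The results concern integrated loss on an interior region, with exact design weights. Minimax optimality is proved for rates, under Poisson sampling and near regular points. The variance constant is shown to equal the classical information bound, but I do not claim an exact minimax constant. The search over specifications is an asymptotic device, and its finite-sample performance has not been studied.

## A Proofs

### A.1 Preliminaries and Proof of Theorem 5.1

All calculations use the design in Assumption 2.1. Put $T=(\log n)^{b+2}$, with $b=0$ if Assumption 2.2 is not needed. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $n^Ce^{-T}$. Conclusions about $\hat g$ that hold w.o.p. therefore transfer under Assumption 2.2.

I use two inequalities.

*Bernstein* (Boucheron, Lugosi & Massart 2013, Theorem 2.10). Let $X_l$ be independent, with $\sum_lE|X_l|^j\le j!\,\sigma^2a^{j-2}/2$ for all $j\ge2$. With probability at least $1-2e^{-t}$,

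$$\Big|\sum_l(X_l-EX_l)\Big|\le\sigma\sqrt{2t}+at.$$

*Bousquet* (2002). Let $X_l$ be i.i.d. centred elements of a separable Hilbert space, with $\|X_l\|\le a$ and $\sum_lE\langle e,X_l\rangle^2\le\sigma^2$ for every unit vector $e$. Put $Y=\|\sum_lX_l\|$. With probability at least $1-e^{-t}$,

$$Y\le EY+\sqrt{2t(\sigma^2+2aEY)}+at/3.$$

Attach a subsample label to every population PSU, including those that supply no records. Let $N_k$ be $N$ times the fraction with label $k$. Taking $\varphi=1$ in (2.1) shows that there are at least $n_0/\Lambda_n$ PSUs. Chernoff's bound then gives, w.o.p.,

$$N_1\ge(1-3\eta)N,\qquad N_2,N_3\ge\eta N/2.$$

Condition on such labels. The three subsamples are now independent, and (2.1) holds for $S_k$ with $N_k$ in place of $N$. Within a PSU I repeatedly use

$$\Big|\sum_ia_i\Big|^j\le\Lambda_n^{j-1}\sum_i|a_i|^j.\tag{A.1}$$

**Lemma A.1.** *Let $k\in\{2,3\}$. Let $\mathcal G$ be a class of functions on $\mathcal X$ that is independent of $S_k$ and bounded by $\log n$. Suppose that it contains an $n^{-3}$-net, in the supremum norm, of size at most $e^D$. Then w.o.p. any weighted least squares minimizer $\hat G$ over $\mathcal G$ on $S_k$ satisfies*

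$$\|\hat G-g\|^2\le(1+\eta)\inf_{\mathcal G}\|G-g\|^2+\Lambda_n(D+1)/n_0.$$

*Proof.* Put $\lambda_G=\mathbf 1_{\mathcal X}\{(G-g)^2-2u(G-g)\}$ and

$$Y(G)=N_k^{-1}\sum_{i\in S_k}w_i\lambda_G(x_i,y_i).$$

Then $\hat G$ minimizes $Y$, and $EY(G)=\|G-g\|^2$. Assumption 4.1 bounds $g$. For large $n$ and $j\ge2$, on $\mathcal X$,

$$|\lambda_G|^j\le(G-g)^2(2\log n)^{j-2}(2\log n+2|u|)^j.$$

Hence $E|\lambda_G|^j\le j!\,(C\log^2n)^{j-1}\|G-g\|^2$. By (A.1), (2.1) and $w_i\le N/n_0$, the PSU contributions $X_l$ to $Y(G)$ satisfy

$$\sum_lE|X_l|^j\le j!\,a^{j-1}\|G-g\|^2,\qquad a=\Lambda_n/n_0.$$

Apply Bernstein's inequality with $t=D+T$. W.o.p., for all $G$ in the net,

$$\big|Y(G)-\|G-g\|^2\big|\le\frac\eta4\|G-g\|^2+\frac{5a(D+T)}\eta.\tag{A.2}$$

The same inequality gives $N_k^{-1}\sum_{S_k}w_i\mathbf 1_{\mathcal X}(x_i)(\log n+|y_i|)\le C\log n$ w.o.p. So (A.2) extends to all of $\mathcal G$ with an extra term $Cn^{-3}\log n$. Apply it to $\hat G$ and to any $G$, and use $Y(\hat G)\le Y(G)$. ∎

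Theorem 5.1 is the case $k=3$ and $\mathcal G=\mathcal C$, for which $D\le C\log n$. ∎

### A.2 Proof of Theorem 4.1

Lemma A.2 provides coordinates. Lemma A.3 bounds the loss when a suitable specification exists. The final step constructs a specification with nearly optimal variance.

**Lemma A.2.** *Suppose that $F_{\theta_0,\xi_0}(U)>0$. Choose $\varphi_0=\omega_Q\in\mathcal T(U)$ with $\mu_{\varphi_0}>0$ at that point, and put $R_\varphi=\mu_\varphi/\mu_{\varphi_0}$. Near the point,*

$$\mathcal S_U=\{\partial_\theta R_\varphi:\varphi\in\mathcal T(U)\}.\tag{A.3}$$

*If this space has constant dimension $k$, there are $\varphi_1,\dots,\varphi_k\in\Phi\cap\mathcal T(U)$ and local $C^\beta$ coordinates $(\xi,R,t)$, with $R=(R_{\varphi_1},\dots,R_{\varphi_k})$, in which no $R_\varphi$ with $\varphi\in\mathcal T(U)$ depends on $t$. Moreover, $\partial_t\gamma=0$ exactly where $\partial_\theta\gamma\in\mathcal S_U$.*

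*Proof.* Let $a$ be the value of $R_\varphi$ at a given point. There, $\mu_{\varphi-a\varphi_0}=0$ and $\partial_\theta\mu_{\varphi-a\varphi_0}=\mu_{\varphi_0}\partial_\theta R_\varphi$. This proves (A.3).

Choose $k$ dictionary members whose gradients $\partial_\theta R_{\varphi_j}$ form a basis at the base point. They remain a basis nearby. Complete $(\xi,R)$ with $r-k$ coordinates $t$ of $\theta$, and apply the inverse function theorem on a coordinate box. In these coordinates, a function has zero $t$-derivative exactly when its $\theta$-gradient lies in the span of that basis. ∎

For a cube of a specification, define

$$m_j(x)=f(x)E\{\varphi_j(v)\mid x\},\qquad Z=(x_A,m_1/m_0,\dots,m_J/m_0).$$

**Lemma A.3.** *Let Assumption 4.1 hold, with $s\ge1$, $\beta\ge\max(s,2)$ and $n_0\le n_1\le Cn$. Fix a specification of degree $\lceil\beta\rceil-1$ whose kernel has vanishing moments of orders $1,\dots,\lceil s\rceil$. Suppose that on a fixed neighbourhood of each closed cube:*

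*(i) $m=(m_0,\dots,m_J)\in C^s$ and $m_0\ge c$;*

*(ii) $g=\Gamma(Z)$ for some $\Gamma\in C^\beta(\mathbb R^{|A|+J})$;*

*(iii) for each $\delta\le1$, the range of $Z$ is covered by $C\delta^{-\rho}$ balls of radius $\delta$;*

*(iv) $w_i\le(N/n_1)\bar w(x_i,v_i)$, and $\bar w\le C$ on the supports of the $\varphi_j$.*

*Put $\Psi(\xi,m)=\Gamma(\xi,m_1/m_0,\dots,m_J/m_0)$ and*

$$\psi_x(v)=\sum_{j=0}^J\partial_{m_j}\Psi(x_A,m(x))\,\varphi_j(v),\qquad\Omega(x,x')=f(x)f(x')E\{\bar w(x',v)\psi_x(v)^2\mid x'\}.$$

*Then, for grid values $h\asymp n_1^{-1/(2s+q)}$, w.o.p.*

$$\|\hat g-g\|^2\le\|b_h\|^2+\frac1{n_1}\int_{\mathcal X}\!\int K_h(x-x')^2\,\Omega(x,x')\,dx'dx+o(h^{2s})+\Lambda_nn_0^{-2\beta/(2\beta+\rho)}.\tag{A.4}$$

*Here $b_h$ is deterministic, and the first two terms are $O(h^{2s})$. If $\beta>s$, then $b_h=K_h*g-g+o(h^s)$ uniformly on $\mathcal X$. The conclusions are uniform over populations sharing the bounds in the hypotheses.*

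*Proof. Step 1: linearization.* Put

$$\hat m_j(x)=N_1^{-1}\sum_{i\in S_1}w_i\varphi_j(v_i)K_h(x-x_i).$$

Its mean is $K_h*m_j=m_j+O(h^s)$. By (iv) and (A.1), each PSU contribution is at most $\Lambda_n/(n_1h^q)$ in absolute value. The sum of their second moments has the same bound. Since $1/(n_1h^q)\asymp h^{2s}$, Bernstein's inequality gives $|\hat m-m|\le\Lambda_nh^s$ w.o.p. on any grid of polynomial size.

W.o.p. $N_1^{-1}\sum_{S_1}w_i\le2$, so $\hat m$ has Lipschitz constant at most $Ch^{-q-1}$ on each cube. The grid bound therefore extends to

$$\sup_{\mathcal X}\big(|\hat m-m|+|\hat Z-Z|\big)\le\Lambda_nh^s.\tag{A.5}$$

In particular, the convention following (4.1) is inactive. As $\nabla\Psi$ is Lipschitz near the range of $(x_A,m)$,

$$\Gamma(\hat Z)-g=b_h+\zeta+O(\Lambda_nh^{2s}),\tag{A.6}$$

where $b_h=\partial_m\Psi\cdot(K_h*m-m)=O(h^s)$. The term $\zeta(x)$ is the centred version of $N_1^{-1}\sum_{S_1}w_i\psi_x(v_i)K_h(x-x_i)$.

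*Step 2: the stochastic term.* Whenever $K_h(x-x_i)\ne0$, we have $|\psi_x(v_i)|\le C$ and $w_i|\psi_x(v_i)|\le CN/n_1$.

Bound each PSU variance by its second moment and expand the square. By (2.1) and (iv), the diagonal terms contribute to $E\|\zeta\|^2$ at most $N/N_1=1+o(1)$ times the second term of (A.4). For the other terms,

$$\int|K_h(x-x_i)K_h(x-x_j)|\,dx\le Ch^{-q}\mathbf 1\{|x_i-x_j|_\infty\le2h\}.$$

Assumption 2.1(iii) bounds their total by $\Lambda_nh^c/(n_1h^q)=o(h^{2s})$.

Write $\zeta=\sum_l\zeta_l$ as a sum over PSUs. Then $\|\zeta_l\|\le\Lambda_n/(n_1h^{q/2})$. For $\|e\|=1$, set $a(x')=\int_{\mathcal X}|e(x)K_h(x-x')|f(x)\,dx$. Young's inequality gives $\int a^2f\le C$, and so

$$\sum_lE\langle e,\zeta_l\rangle^2\le\frac{\Lambda_nN}{N_1^2n_1}E\sum_{S_1}w_ia(x_i)^2\le\frac{\Lambda_n}{n_1}.$$

Recall that $1/n_1\asymp h^{2s+q}$ and that $h$ decreases polynomially in $n$. Bousquet's inequality yields $\|\zeta\|\le(E\|\zeta\|^2)^{1/2}+o(h^s)$ w.o.p. Bernstein's inequality yields $\langle b_h,\zeta\rangle=o(h^{2s})$ w.o.p. By (A.6), $\|\Gamma(\hat Z)-g\|^2$ is at most the sum of the first three terms of (A.4).

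*Step 3: the bias.* Let $M(x)=(x_A,m(x))$. Fix $x$ and put

$$\mathcal R(z)=\Psi(M(x)+z)-\Psi(M(x))-\nabla\Psi(M(x))\cdot z.$$

Since $g=\Psi\circ M$ and the kernel reproduces linear functions,

$$K_h*g(x)-g(x)-b_h(x)=\int K_h(t)\,\mathcal R\big(M(x-t)-M(x)\big)\,dt.$$

Write $M(x-t)-M(x)=P(t)+O(|t|^s)$, where $P$ is the Taylor polynomial and $P(0)=0$. Both this difference and $P(t)$ are $O(|t|)$, and $|\nabla\mathcal R(z)|\le C|z|$. Replacing the argument of $\mathcal R$ by $P(t)$ thus changes the integral by $O(h^{s+1})$.

Let $\beta'=\min(\beta,s+1)$. The function $\mathcal R\circ P$ has bounded $C^{\beta'}$ norm near zero and vanishes at zero. Its Taylor polynomial has degree at most $\lceil s\rceil$, so the kernel annihilates it. The integral is therefore $O(h^{\beta'})$, which is $o(h^s)$ when $\beta>s$.

*Step 4: learning the link.* Let $\delta$ be the smallest grid value exceeding both $n_0^{-1/(2\beta+\rho)}$ and the bound in (A.5). By (iii), $\hat Z$ visits at most $C\delta^{-\rho}$ cells. The space in (4.2) thus has dimension at most $Cn_0^{\rho/(2\beta+\rho)}$. The usual volume bound for a ball in a finite-dimensional normed space lets us apply Lemma A.1, given $S_1$, with

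$$D\le Cn_0^{\rho/(2\beta+\rho)}\log n.$$

Taylor expansion of $\Gamma$ on each visited cell gives a bounded member $G^*$ of this space with

$$\sup_{\mathcal X}|G^*-\Gamma(\hat Z)|^2\le C\delta^{2\beta}\le Cn_0^{-2\beta/(2\beta+\rho)}+\Lambda_nh^{4s}.$$

Use $(a+b)^2\le(1+\eta)a^2+(1+1/\eta)b^2$ together with Step 2 and Lemma A.1. The fit (4.2) then satisfies (A.4). Our fixed specification is among the first $n$ for large $n$, so this fit belongs to $\mathcal C$. Applying Lemma A.1 on $S_3$ gives (A.4) for $\hat g$. ∎

**Construction of the specification.** Fix $\varepsilon>0$ and $x_0\in\mathcal X$. Apply Lemma A.2 to $U(x_0)$ at the base point $(\theta(x_0),x_{0,A})$. Locally $\gamma=\Gamma_0(\xi,R)$ with $\Gamma_0\in C^\beta$.

Choose $\varphi^*$ feasible in (4.3) at $x_0$, with objective below $V(x_0)+\varepsilon$. Definition 4.1 guarantees that feasible functions exist. Extend the list $\varphi_0,\dots,\varphi_k$ within $\Phi\cap\mathcal T(U(x_0))$ so that $\varphi^*=\sum_{j=0}^Ja_j\varphi_j$. Lemma A.2 gives $R_{\varphi^*}=\Gamma_1(\xi,R)$ with $\Gamma_1\in C^\beta$.

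Let $\mu^\circ$ be the value of $\mu_{\varphi_0}$ at the base point, and write $z'=(z_1,\dots,z_k)$. Define

$$\Gamma(\xi,z)=\Gamma_0(\xi,z')+\mu^\circ\Big\{a_0+\sum_{j=1}^Ja_jz_j-\Gamma_1(\xi,z')\Big\},\tag{A.7}$$

and extend it from a small neighbourhood by a smooth cutoff. The expression in braces vanishes when $z_j=R_{\varphi_j}(\theta,\xi)$ for all $j$. Therefore, near the base point,

$$\gamma(\theta,\xi)=\Psi\big(\xi,\mu_{\varphi_0}(\theta,\xi),\dots,\mu_{\varphi_J}(\theta,\xi)\big).\tag{A.8}$$

Conditions (i) and (ii) of Lemma A.3 now hold on a neighbourhood $\mathcal N$ of $x_0$. The range of $Z$ is a Lipschitz image of $\mathcal N$. It also lies in the graph of a Lipschitz function of $(\xi,R)$, which has $|A|+k$ coordinates. This gives (iii). After shrinking $\mathcal N$, upper semicontinuity and compactness bound $\bar w$ on $\mathcal N$ times a neighbourhood of the supports. This gives (iv).

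At the base point, $\partial_\theta\gamma=\partial_\theta\mu_{\varphi^*}=\mu^\circ\partial_\theta R_{\varphi^*}$. Hence $\partial_R\Gamma_0=\mu^\circ\partial_R\Gamma_1$ there, and (A.7) gives $\partial_{z_j}\Gamma=\mu^\circ a_j$. Since $R_{\varphi^*}=0$ at that point,

$$\psi_{x_0}=\frac1{f(x_0)}\sum_{j=1}^Ja_j(\varphi_j-R_{\varphi_j}\varphi_0)=\frac{\varphi^*}{f(x_0)}.$$

Thus $\Omega(x_0,x_0)<V(x_0)+\varepsilon$.

The conditional law of $v$ is weakly continuous in $x'$, because all dictionary moments are continuous. The integrand defining $\Omega$ is bounded and jointly upper semicontinuous. By the portmanteau theorem we may shrink $\mathcal N$ so that

$$\Omega(x,x')<V(x_0)+\varepsilon\qquad(x,x'\in\mathcal N).\tag{A.9}$$

For $x\in\mathcal N\cap\mathcal X$, the function $f(x)\psi_x$ is feasible in (4.3). Indeed, $\Psi$ is homogeneous of degree zero in $m$, so Euler's identity gives mean zero. Differentiating (A.8) in $\theta$ gives the gradient constraint. Therefore $V(x)\le\Omega(x,x)<V(x_0)+\varepsilon$. This shows that $V$ is finite and upper semicontinuous on $\mathcal X$.

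Choose a continuous $\bar V\ge V$ with $\int\bar V\le\int V+\varepsilon$. Shrink each $\mathcal N$ once more, so that (A.9) implies $\Omega(x,x')\le\bar V(x)+2\varepsilon$. By the Lebesgue number lemma, there is a partition of $\mathcal X$ into congruent cubes whose closures each lie in one such open neighbourhood. Give each cube the corresponding list.

Lemma A.3 applies to this specification and proves part (a). The second term of (A.4) is at most $\kappa(\int V+3\varepsilon)/(n_1h^q)$. Since $\varepsilon$ is arbitrary, the statement about $b_h$ gives part (b). ∎

### A.3 Proof of Proposition 4.1

Work in $L^2(\bar w\,dF)$ on $U(x)$. The constraints in (4.3) prescribe inner products with $1/\bar w$ and the coordinates of $\dot\ell/\bar w$. These functions belong to the space. The function

$$\varphi=\partial_\theta\gamma^\top I^{-1}(\dot\ell-a)/\bar w$$

satisfies the constraints and lies in their span. It is therefore the solution of minimum norm, and its squared norm is $V_I$.

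The measure $\bar w\,dF$ is finite on compact subsets of $U(x)$, so $\mathcal T(U(x))$ is dense. The constraint map has finite-dimensional range and hence maps this dense subspace onto that range. An approximating sequence can thus be corrected, by a fixed right inverse, to satisfy the constraints exactly. The infimum in (4.3) equals $V_I$. ∎

### A.4 Proof of Theorem 6.1

**Regular points.** By (A.3), the relevant spaces are locally spanned by continuous vector fields. Their dimensions are bounded, integer-valued and lower semicontinuous. Each is therefore locally constant on a dense open set, and the intersection of these finitely many sets is dense and open.

Suppose that $U_k$ does not determine the mean at a regular $\theta_0$. Then $\partial_\theta\gamma(\theta_0)\notin\mathcal S_{U_k}(\theta_0)$. Varying a suitable $t$-coordinate in Lemma A.2 gives a $C^\beta$ curve $\vartheta(\tau)$ through $\vartheta(0)=\theta_0$ with $(\gamma\circ\vartheta)'(0)\ne0$. Every $R_\varphi$ with $\varphi\in\mathcal T(U_k)$ is constant along it. By density of the dictionary and the null boundaries,

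$$F_{\vartheta(\tau)}=\lambda(\tau)F_{\theta_0}\ \text{ on }B_1\cup\dots\cup B_k,\qquad\lambda(\tau)=\frac{\mu_{\varphi_0}(\vartheta(\tau))}{\mu_{\varphi_0}(\theta_0)}.\tag{A.10}$$

For $k=H$ this would make the laws equal although their means differ. Hence $k^*$ exists.

**Part (a).** Apply Lemma A.3 with a single cube, $A$ empty, the list defining $R$, and $\Gamma=\tilde\Gamma$. Take $n_1=\nu_{k^*}$ and $n_0=\nu_H$. Let $\bar w=1$ on $U_{k^*}$ and $\bar w=\infty$ elsewhere. The map $Z$ is Lipschitz into a bounded subset of $\mathbb R^j$, so (iii) holds with $\rho=\min(q,j)$. All hypotheses hold uniformly over $\mathcal P$.

**Part (b).** I use Assouad's lemma (Tsybakov 2009, Theorem 2.12). Suppose that sample laws are indexed by $\sigma\in\{0,1\}^M$, and that neighbouring laws have squared Hellinger distance at most $1/4$. Then any estimator of $\sigma$ has expected Hamming error at least $M/4$ for some $\sigma$. For that $\sigma$, it makes at least $M/8$ errors with probability at least $1/8$.

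Suppose further that $\mathcal X$ contains $M$ disjoint sets such that $g_\sigma$ depends only on $\sigma_l$ on the $l$th set. Let its two versions there have squared $L^2$ distance at least $d_0$. Decoding by the nearer version shows that every estimator satisfies

$$\max_\sigma\Pr\{\|\tilde g-g_\sigma\|^2\ge Md_0/(32L)\}\ge1/8.\tag{A.11}$$

The data are a function of $N$ i.i.d. observations, each either empty or a sampled record. On records, the law of one observation is the measure $\pi(v)f(x)\tilde F_{\theta(x)}(dv)\,dx$. The weights are functions of $v$ and add no information.

*The first bound.* If $k^*>1$, take the curve in (A.10) with $k=k^*-1$. If $k^*=1$, take a line through $\theta_0$ in the direction $\partial_\theta\gamma$, and set $\lambda=1$.

Divide $\mathcal X$ into $M=h^{-q}$ cubes, with $h\asymp\nu_{k^*}^{-1/(2s+q)}$. Rescale a fixed smooth bump to height $\varepsilon h^s$ and width proportional to $h$. In cube $l$, place it at one of two disjoint positions, according to $\sigma_l$. Let $\tau_\sigma$ be the sum of these bumps, and put

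$$\theta_\sigma=\vartheta(\tau_\sigma),\qquad f_\sigma=a/\lambda(\tau_\sigma)\quad\text{on }\mathcal X^+.$$

Changing $\sigma_l$ only translates a bump. So neither the normalizing constant $a$ nor the probability of an empty observation depends on $\sigma$. The functions $\tau_\sigma$ are bounded in $C^s$, and these populations belong to $\mathcal P_0$ for large $L$ and $n$.

By (A.10), the record measures agree exactly on the strata before $k^*$. On the remaining strata $\pi\le\pi_{k^*}$. The Hellinger condition and the smoothness of $\lambda$ bound the squared Hellinger distance between neighbours, for all $N$ observations, by

$$CN\pi_{k^*}\varepsilon^2h^{2s+q}\le C\varepsilon^2.$$

Choose $\varepsilon$ to make this at most $1/4$. Since $(\gamma\circ\vartheta)'(0)\ne0$, we have $d_0\ge ch^{2s+q}$. Now (A.11) gives the lower bound $cr_n$ over $\mathcal P_0$.

*The second bound.* If $k^*=H$, then $r_n'\le r_n$ and the proof is complete. Suppose $k^*<H$. Note that $\rho\ge1$, because $\partial_\theta\gamma\ne0$. Take $f$ uniform. Using the coordinates of Lemma A.2, fix $\theta(\cdot)\in C^\beta$ with values in $\Theta_0$ such that, for a small fixed $a>0$,

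$$R(\theta(x))=R(\theta_0)+a(x_1,\dots,x_\rho,0,\dots,0).\tag{A.12}$$

Choose a finite sum $\omega$ of functions $\omega_Q$, supported inside $B_H$, such that $y$ is nondegenerate under $\omega\,dF_{\theta_0}$. Put

$$\bar y_\theta=\frac{\int\omega y\,dF_\theta}{\int\omega\,dF_\theta},\qquad\chi_\theta(v)=\frac{\omega(v)(y-\bar y_\theta)}{\int\omega\,(y-\bar y_\theta)^2dF_\theta}.$$

These functions are uniformly bounded near $\theta_0$. They satisfy $\int\chi_\theta\,dF_\theta=0$ and $\int y\chi_\theta\,dF_\theta=1$.

Divide $[0,1]^\rho$ into $M=\delta^{-\rho}$ cubes, with $\delta\asymp\nu_H^{-1/(2\beta+\rho)}$. Let $e_\sigma$ have a rescaled smooth bump of height $\varepsilon\delta^\beta$ in cube $l$ exactly when $\sigma_l=1$. Through the affine map in (A.12), regard $e_\sigma$ as a function of the first $\rho$ coordinates of $R$. Its $C^\beta$ norm is bounded. For large $n$,

$$d\tilde F_\theta=\{1+e_\sigma(R(\theta))\chi_\theta\}\,dF_\theta$$

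defines probability laws that agree with $F_\theta$ outside $B_H$ and have mean $\gamma(\theta)+e_\sigma(R(\theta))$. For small $\varepsilon$, the resulting populations lie in $\mathcal P$.

Stratum probabilities are unchanged, and neighbours differ only for $v\in B_H$ and $x$ in a slab of volume $C\delta^\rho$. Their squared Hellinger distance is at most

$$CN\pi_H\varepsilon^2\delta^{2\beta+\rho}\le C\varepsilon^2.$$

Again choose $\varepsilon$ to make this at most $1/4$. We have $d_0\ge c\delta^{2\beta+\rho}$, so (A.11) gives the lower bound $cr_n'$. The larger of the two bounds is at least $c(r_n+r_n')$. ∎

### A.5 Proof of Corollary 7.1

Let $F_{\theta,\xi}$ be the law of $\theta+u$ given $x_A=\xi$, so that $\gamma=\theta$ and $\partial_\theta\mu_\varphi=\int\varphi'\,dF$. Take $\bar w=1$ on $U$ and $\bar w=\infty$ elsewhere. Fix $x\in\mathcal X$. The excluded case $a_0=0$ ensures that $F(U)>0$.

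Suppose that $\mathcal S_U=\{0\}$. The functional $\varphi\mapsto\int\varphi'dF$ on $\mathcal T(U)$ then vanishes on the kernel of $\varphi\mapsto\int\varphi\,dF$. Hence, for some $a_1$,

$$\int\varphi'\,dF=-a_1\int\varphi\,dF.$$

By density this holds on $C_c^\infty(U)$. Thus $e^{-a_1y}F$ has zero distributional derivative on the interval $U$, so $F=a_0e^{a_1y}dy$ there. This was excluded.

It follows that $\mathcal S_U=\mathbb R$, and by (A.3) this persists nearby. So $U$ determines the mean with rank one, which proves (b).

In (a), $A$ is empty and $\theta\mapsto E\varphi(\theta+u)$ is infinitely differentiable whatever the law of $u$. Apply Theorem 4.1(a) with $\rho=1$ and $\beta\ge\max(s,2)$ so large that $1/(2\beta+1)<\varepsilon$. The logarithmic factor is absorbed because $n_0\ge n^c$. ∎
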